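# THE EXACT BOUNDARY OF ASYMPTOTIC EQUIVALENCE FOR DENSITY ESTIMATION AND GAUSSIAN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

Nussbaum proved that an i.i.d. sample from a density $f$ on $[0,1]$ is asymptotically equivalent to white noise with drift $f^{1/2}$, if $f$ is bounded away from zero and lies in a Hölder ball of exponent $\alpha>1/2$. We determine where this approximation ends and what takes its place. For densities on $[0,1]^d$ with modulus of smoothness at most $\omega$, equivalence holds if and only if $\int_{t^2}^t\omega(u)^2u^{-d-1}du\to0$ as $t\to0$. The strictly weaker condition $\omega(t)=o(t^{d/2})$ is necessary and sufficient for each experiment to be reproducible from the other at size $n+o(n)$. For Hölder classes of every exponent we find the exact order of both deficiencies at unequal sample sizes. The proofs use a Hungarian construction for piecewise polynomials, a decision problem that accumulates skewness over many scales, and exact simulation from coin tosses.

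*Key words and phrases.* Deficiency distance, modulus of smoothness, Hungarian construction, Bernoulli factory, additional observations.

## 1. Introduction and main results

When two experiments are close in Le Cam's distance, every decision problem with bounded loss has nearly the same attainable risks in both. Nussbaum (1996) established this closeness for density estimation and Gaussian white noise over Hölder balls with $\alpha>1/2$, and Brown and Zhang (1998) showed that it fails at $\alpha=1/2$. Two questions remain. Powers are a coarse scale on which to locate the boundary, so one may ask for a necessary and sufficient smoothness condition. Beyond the boundary, one may ask how many additional observations restore the transfer of risks. We answer both, in every dimension.

Fix integers $d,k\ge1$ and $0<\varepsilon<1$. Let $\omega$ be continuous and nondecreasing on $[0,1]$, with $\omega(0)=0<\omega(1)$ and $\omega(t)/t^k$ nonincreasing. A continuous function $f$ on $[0,1]^d$ *has modulus* $\omega$ if
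$$\Big|\sum_{i=0}^k(-1)^i\binom ki f(x+ih)\Big|\le\omega(|h|_\infty)\qquad\text{whenever } x,\ x+kh\in[0,1]^d .$$
The parameter space $\Sigma$ consists of all probability densities $f\ge\varepsilon$ with modulus $\omega$. The choice $\omega(t)=Mt^\alpha$, $0<\alpha\le k$, gives the Hölder–Zygmund classes, and for $d=k=1$ it gives Nussbaum's class. Let $\mathbb E_n$ and $\mathbb G_n$ be the experiments with observations
$$X_1,\dots,X_n\quad\text{i.i.d. with density } f,\tag{1}$$
$$dy(x)=f^{1/2}(x)\,dx+\tfrac12n^{-1/2}dW(x),\qquad x\in[0,1]^d,\tag{2}$$
for $f\in\Sigma$. The deficiency of $(P_f)$ with respect to $(Q_f)$ is $\delta=\inf_T\sup_f\|TP_f-Q_f\|$. Here $T$ runs over Markov kernels and $\|\cdot\|$ is the $L_1$-distance, so $\delta\le2$. The larger of the two deficiencies is $\Delta$.

**THEOREM 1.1.** *We have $\Delta(\mathbb E_n,\mathbb G_n)\to0$ if and only if*
$$\int_{t^2}^{t}\frac{\omega(u)^2}{u^{d+1}}\,du\to0\qquad\text{as }t\to0.\tag{3}$$
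*If $\omega(t)=Mt^{d/2}$ and $k>d/2$, then $\Delta(\mathbb E_n,\mathbb G_n)\to2$, however small $M>0$ is.*

Nussbaum's theorem is the case $d=k=1$, $\omega(t)=Mt^\alpha$, $\alpha>1/2$. The boundary lies at $t^{d/2}(\log 1/t)^{-1/2}$: equivalence fails when $\omega$ has this order, and holds whenever $\omega$ has smaller order. In particular, the integral in (3) need not converge at zero.

The second result has no smoothness threshold. For $m\ge n$ put
$$r_1=n^{1/2}\,\omega\big((m^2/n)^{-1/d}\big),\qquad r_2=n^{1/2}\,\omega\big((m\log(em/n))^{-1/d}\big).$$

**THEOREM 1.2.** *Fix $\eta>0$ and $A>1$, and let $m\ge(1+\eta)n$. Suppose that $m\le An$, or that $\omega(t)=Mt^\alpha$ and $m\le n^A$. Then for large $n$, uniformly in $m$,*
$$\delta(\mathbb E_m,\mathbb G_n)\asymp\min(1,r_1),\qquad \delta(\mathbb G_m,\mathbb E_n)\asymp\min(1,r_2).\tag{4}$$

**COROLLARY 1.3.** (a) *Both deficiencies in* (4) *tend to zero for some sequence $m=n+o(n)$ if and only if $\omega(t)=o(t^{d/2})$.*

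(b) *Let $\omega(t)=Mt^\alpha$ and $m=m_n\ge n$. If $\alpha<d/2$, then*
$$\delta(\mathbb E_m,\mathbb G_n)\to0\iff \frac{m}{n^{(2\alpha+d)/(4\alpha)}}\to\infty,\qquad
\delta(\mathbb G_m,\mathbb E_n)\to0\iff \frac{m\log n}{n^{d/(2\alpha)}}\to\infty .$$
*If $\alpha=d/2$, each deficiency tends to zero if and only if $m/n\to\infty$.*

Thus for $\omega(t)\asymp t^{d/2}(\log1/t)^{-\gamma}$ with $0<\gamma\le1/2$, the experiments are not equivalent, yet a vanishing fraction of additional observations allows all bounded risks to be transferred.

The closest earlier results are one-dimensional. Brown, Carter, Low and Zhang (2004) proved equivalence for sets that are compact in the Haar–Besov spaces $B^{1/2}_{2,2}$ and $B^{1/2}_{4,4}$. For $d=k=1$, the sufficiency of (3) can also be deduced from their Theorem 3 by truncating the Haar expansion. Ray and Schmidt-Hieber (2018) found the order of $\Delta(\mathbb E_n,\mathbb G_n)$ for $1/2<\alpha\le1$, allowing small densities, and explained why the Haar method does not reach higher smoothness or dimension. The lower bounds in their paper and in Brown and Zhang (1998) use disjointly supported bumps. The necessity of (3) comes from superposing an unbounded number of scales. For regression, see Brown and Low (1996) and Reiß (2008). The value of additional observations within a single model was studied by Le Cam (1974) and Mammen (1986). We do not treat densities approaching zero, or the order of the deficiencies when $m/n\to1$.

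Several tools are borrowed. Coupling likelihood ratios on small cells, and globalizing by exchanging two halves of the data, are taken from Nussbaum (1996). Our coupling is a dyadic conditional quantile scheme in the manner of Komlós, Major and Tusnády (1975) and Einmahl (1989). It uses bases of the type introduced by Alpert (1993) where Koltchinskii (1994) and Rio (1994) use Haar functions. For Theorem 1.2 we use the Bernoulli factory of Nacu and Peres (2005), and the representation of an exponential as a Poisson void probability [Beskos and Roberts (2005); Dughmi, Hartline, Kleinberg and Niazadeh (2017)]. Rejection sampling has been used to bound deficiencies by Lou, Bresler and Pananjady (2024).

Sections 2 and 3 state the intermediate results and derive the theorems from them. Sections 4–10 supply the remaining proofs. Constants $c,C$ may depend on $d,k,\omega,\varepsilon,\eta,A$, but not on $f,m,n$. Throughout, $n$ is large.

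## 2. Equal sample sizes

Let $\mathbb P_n$ be the experiment given by a Poisson process with intensity $nf$. In $\mathbb P_n$ and $\mathbb G_n$ the *size* $n$ may be any positive number. Each is equivalent to a product of experiments of its own kind whose sizes add up to $n$, and observations on disjoint sets are independent. If $f^{1/2}$ is replaced by $g\ge0$ in either experiment, the Hellinger distance between the two laws satisfies
$$H^2\le n\|f^{1/2}-g\|_2^2.\tag{5}$$
Recall that $\|P-Q\|\le2H(P,Q)$ and that $H^2$ is subadditive over products. For martingale differences $D_i$ and $p\ge2$, Burkholder's inequality gives
$$\Big\|\sum D_i\Big\|_p^2\le C_p\sum\|D_i\|_p^2.\tag{6}$$

A *cube of level $j$* is a dyadic cube of side $2^{-j}$. We often rescale such a cube to the unit cube, which multiplies sizes by $2^{-jd}$. Let $V_j$ be the space of functions that are polynomials of degree less than $k$ on each cube of level $j$. The $L_2$-projections $\Pi_j$ onto $V_j$ are uniformly bounded in the sup norm. Let $p_1,\dots,p_q$ be an orthonormal basis of $V_0$. Put
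$$\omega_j=\omega(2^{-j}),\qquad \ell_j=2^{jd/2}\omega_j .$$
Since $\omega_j\le\omega_{j-1}\le2^k\omega_j$, condition (3) is equivalent to
$$\sum_{j=J}^{2J}\ell_j^2\to0\qquad\text{as }J\to\infty.\tag{7}$$

**LEMMA 2.1.** *The class $\Sigma$ is uniformly bounded. Let $|u|\le C$, let $u$ have modulus $C\omega$, and let $F$ be a fixed smooth function on $\mathbb R$. Then $F(u)$ has modulus $C\omega$, $\|F(u)-\Pi_jF(u)\|_\infty\le C\omega_j$, and $u$ oscillates by at most $C\omega_j^{1/k}$ on a cube of level $j$.*

PROOF. By Johnen and Scherer (1977), a function $u$ with modulus $C\omega$ has, for each $t\le1$, an approximant $u_t$ with
$$\|u-u_t\|_\infty+t^k\|D^ku_t\|_\infty\le C\omega(t).$$
With $t=1$, this puts $f\in\Sigma$ within a constant of a polynomial of degree less than $k$. That polynomial has bounded $L_1$-norm, so $f$ is bounded. For bounded $u$, the Gagliardo–Nirenberg inequality and $\omega(t)t^{-k}\ge\omega(1)$ give $\|D^iu_t\|_\infty\le C(\omega(t)t^{-k})^{i/k}$ for $i\le k$. The case $i=1$ bounds the oscillation. The chain rule gives $\|D^kF(u_t)\|_\infty\le C\omega(t)t^{-k}$, and the other claims follow by Taylor's formula. □

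The lemma applies to $f$, $f^{1/2}$ and $\log f$. It also shows that $\Sigma$ is compact in $C([0,1]^d)$. For every such set of densities, Low and Zhou (2007, Theorem 2 and Remark 2) prove that
$$\Delta(\mathbb E_n,\mathbb P_n)\to0.\tag{8}$$

The sufficiency of (3) rests on the following coupling. The errors of different levels add in squares, and no logarithm is lost.

**PROPOSITION 2.2.** *Let $c\le\rho\le C$ on $[0,1]^d$ and $\nu\ge2^{Ld}$. For a Poisson process with intensity $\nu\rho$ and points $X$, write $N(h)=\sum h(X)-\nu\int h\rho$. The process can be coupled with a white noise $W$, $\operatorname{Var}W(h)=\nu\int h^2\rho$, so that for all $h\in V_L$*
$$\big(E|N(h)-W(h)|^4\big)^{1/2}\le C\Big(\|h\|_2^2+\sum_{l=0}^{L-1}2^{ld}\|h-\Pi_lh\|_2^2\Big).\tag{9}$$

**PROPOSITION 2.3.** *Let $2^{Jd}\le n<2^{(J+1)d}$, let $I$ be a cube of level $j_0\le J$, and put $\nu=n2^{-j_0d}$. For each $f_0\in\Sigma$ there are kernels, in both directions, between the restrictions of $\mathbb P_n$ and $\mathbb G_n$ to $I$, whose squared Hellinger error at $f\in\Sigma$ is at most*
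$$Ce^{C\nu\gamma^2}\Big(\gamma^2+2^{-j_0d}\sum_{j=j_0}^J\ell_j^2\Big),\qquad \gamma=\sup_I|\log(f/f_0)|.\tag{10}$$

The next result shows that this accumulation over levels cannot be avoided.

**PROPOSITION 2.4.** *Let $e_j\ge0$ be a bounded sequence with*
$$\sum_j2^{-jd/2}e_j\min\{1,(2^jt)^k\}\le C\omega(t),\qquad 0<t\le1,\tag{11}$$
*and let $S_n=\sum\{e_j^2:\ n^{3/4}\le2^{jd}\le n^{15/16}\}$. If $\delta(\mathbb G_n,\mathbb P_n)\to0$, then $S_n\to0$. If $S_n\to\infty$, then $\delta(\mathbb G_n,\mathbb P_n)\to2$.*

PROOF OF THEOREM 1.1. By (8) we may replace $\mathbb E_n$ by $\mathbb P_n$.

*Sufficiency.* Assume (7). We show that
$$\Delta(\mathbb F_n\otimes\mathbb P_n,\ \mathbb F_n\otimes\mathbb G_n)\to0\qquad\text{for }\mathbb F_n=\mathbb P_n\text{ and for }\mathbb F_n=\mathbb G_n .$$
The triangle inequality then gives $\Delta(\mathbb P_{2n},\mathbb G_{2n})\to0$ along real $n$.

In Proposition 2.3 take $j_0=\lceil J/2\rceil$, so that $\nu\asymp2^{j_0d}$. Let $j=j_0-l_n$, where $l_n\to\infty$ so slowly that $\nu\omega_j^2\asymp2^{l_nd}\ell_j^2\to0$. From $\mathbb F_n$ estimate $\Pi_jf$, or $\Pi_jf^{1/2}$ in the Gaussian case, by empirical coefficients. Fix a finite uniform $n^{-1}$-net of $\Sigma$. For each cube $I$ of level $j_0$, let $f_0$ be the member of the net which, or whose root, is uniformly closest to the estimate on $I$.

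The corresponding $\gamma=\gamma_I$ is bounded, and
$$\gamma_I\le C\big(\omega_j+n^{-1}+\min(1,Z_I)\big),$$
where $Z_I$ is the supremum on $I$ of the stochastic error of the estimate. This error involves only $q$ coefficients. Bernstein's inequality gives $P(Z_I>t)\le C\exp(-c2^{l_nd}\nu t^2)$ for $t\le1$. Hence $E\exp(C\nu\gamma_I^2)\to1$ for every fixed $C$, uniformly in $I$ and $f$.

Keep the data of $\mathbb F_n$, and apply the kernels of Proposition 2.3 to the other factor, cube by cube. We have $\gamma^2e^{C\nu\gamma^2}\le\nu^{-1}(e^{(C+1)\nu\gamma^2}-1)$. So, by (7), the expected sum of (10) over the $2^{j_0d}\asymp\nu$ cubes tends to zero.

*Necessity.* Suppose that $\Delta(\mathbb P_n,\mathbb G_n)\to0$. Proposition 3.4 below, with $m=n$, gives $\ell_j\to0$. In particular $k>d/2$.

The function $\omega(t^{1/k})$ is nondecreasing and its ratio to $t$ is nonincreasing, so it is at least half of its least concave majorant. Interpolate that majorant linearly at the points $2^{-jk}$. The result is concave, so it equals $\sum_{j\ge0}2^{-jd/2}e_j\min(1,2^{jk}t)$ for some $e_j\ge0$. Thus (11) holds, $e_j\le2\ell_j$, and, because $k-d/2\ge1/2$,
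$$\ell_i\le\sum_j2^{-|i-j|/2}e_j .$$
By Proposition 2.4, the sum of $e_j^2$ over $L\le j\le6L/5$ tends to zero as $L\to\infty$. A bounded number of such ranges cover $[J/2,4J]$. Young's inequality now gives
$$\sum_{i=J}^{2J}\ell_i^2\le C\sum_{J/2\le j\le4J}e_j^2+CJ2^{-J/2}\to0 .$$

For the last assertion of the theorem, apply Proposition 2.4 with $e_j=1$. □

## 3. Unequal sample sizes

A *source of size $b$ with signal $u$* is either a Poisson process with intensity $bu$, or the observation $u\,dx+\frac12b^{-1/2}dW$. A *sign* is a random variable with values $\pm1$. Given a function $\Psi$, an *oracle for $v$* answers each request $x\in[0,1]^d$ with a fresh sign of mean $\Psi(v(x))$.

We design our kernels as if an oracle were available. The next result then replaces the oracle by data.

**PROPOSITION 3.1.** *Fix an integer $B\ge1$ and the type of source. There is an analytic $\Psi$, with $\Psi'\ne0$ and $|\Psi|\le1/2$ on $[0,\infty)$, for which the following holds.*

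*Let $J$ be large and $K=2^{Jd}$. Let $u$ be uniformly within $C\omega_J$ of $f$ or of $f^{1/2}$, for some $f\in\Sigma$. Consider an algorithm made of independent routines, one for each cube $I$ of level $J$. Routine $I$ sends $Q_I$ requests, all in $I$, to an oracle for $\Pi_Ju$. Put $s=b/K$, and suppose that*
$$EQ_I\le s/40,\qquad \|Q_I-EQ_I\|_p\le C_ps^{1/2}\quad\text{for all }p\ge2.\tag{12}$$
*If $s$ exceeds a constant depending on $B$ and the $C_p$, the oracle can be replaced by an independent source of size $b$ with signal $u$. The squared $L_1$-distance between the two output laws is at most*
$$C\big(K\omega_J^2s^{-B}+b\,\omega_J^{2B}\big).\tag{13}$$

**PROPOSITION 3.2.** *For $m=(1+\eta)n$, both $\delta(\mathbb P_m,\mathbb G_n)$ and $\delta(\mathbb G_m,\mathbb P_n)$ are at most $Cn^{1/2}\omega(n^{-1/d})$.*

**PROPOSITION 3.3.** *Let $\omega(t)=Mt^\alpha$. There is a $C_0$ such that $\delta(\mathbb P_m,\mathbb G_n)\le Cr_1$ and $\delta(\mathbb G_m,\mathbb P_n)\le Cr_2$ for $C_0n\le m\le n^A$.*

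**PROPOSITION 3.4.** *For every $\omega$ and all $m\ge n$, $\delta(\mathbb P_m,\mathbb G_n)\ge c\min(1,r_1)$ and $\delta(\mathbb G_m,\mathbb P_n)\ge c\min(1,r_2)$.*

PROOF OF THEOREM 1.2. If $b'\ge(1+c)b$, discarding observations shows that $\delta(\mathbb E_{b'},\mathbb P_b)$ and $\delta(\mathbb P_{b'},\mathbb E_b)$ are exponentially small in $b$. Such errors are negligible, since $r_1,r_2\ge n^{-C}$.

For the upper bounds, replace $\mathbb E_m$ by a Poisson experiment of size $m(1+\eta)^{-1/2}$, and $\mathbb E_n$ by one of size $n(1+\eta)^{1/2}$. Use Proposition 3.2 when the resulting ratio of sizes is at most $C_0$, or when $m\le An$, and Proposition 3.3 otherwise. For the lower bounds, apply Proposition 3.4 to $\mathbb P_{2m}$ and to $\mathbb P_{n/2}$. These changes affect $r_1$ and $r_2$ only by bounded factors. □

PROOF OF COROLLARY 1.3. The deficiencies are nonincreasing in $m$. For (a), let $\eta$ decrease slowly to zero to get sufficiency, and take $m=2n$ to get necessity. For (b), monotonicity reduces the claim to $2n\le m\le n^A$ with $A$ large, where it follows from (4). □

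## 4. Conditional quantile transforms

Consider a Poisson process with intensity $\nu\rho$ on the unit cube, where $\nu\ge1$ and $c\le\rho\le C$. Call the cubes of level 1 the *children*. List a basis $\chi_1,\dots,\chi_{2^dq}$ of $V_1$ as follows. First come the $q$ monomials of degree less than $k$. Then come their restrictions to each child except the last. Let $\phi_1,\phi_2,\dots$ be the Gram–Schmidt orthonormalization in $L_2(\rho)$. These functions are uniformly bounded. Put $x_a=\nu^{-1/2}N(\phi_a)$.

Fix $a$, and write $\chi,\phi,x$ for the vectors of the first $a$ components. The vector $U=\sum\chi(X)$ takes values in a group $G$. This group has a factor $\mathbb Z$ for each indicator among the $\chi_b$ and a factor $\mathbb R$ for each other function. We have $x=\nu^{-1/2}\Gamma(U-EU)$, where $\Gamma$ is triangular and $\Gamma,\Gamma^{-1}$ are bounded.

Densities of $x$ will refer to the image of Haar measure on $G$, multiplied by $\det(\nu^{-1/2}\Gamma)$. Thus, given the earlier coordinates, $x_a$ runs either through $\mathbb R$ with Lebesgue measure, or through a lattice of span $\asymp\nu^{-1/2}$ whose points have mass equal to the span. Write $\varphi$ for the standard normal density in any dimension and $\Phi$ for the normal distribution function.

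**LEMMA 4.1.** *There is an event $\Omega_0$, the same for all $a$, with $P(\Omega_0^c)\le Ce^{-c\nu}$, such that $P(x\in\cdot\,,\Omega_0)$ has a density $\pi_a$. For large $\nu$ and $|x|\le2\log\nu$,*
$$\pi_a(x)=\varphi(x)\big\{1+\nu^{-1/2}P_a(x)+O(\nu^{-1}(1+|x|)^6)\big\},\tag{14}$$
*where $P_a$ is an odd polynomial of degree at most three with bounded coefficients.*

PROOF. Identify the dual group $\hat G$ with a product of copies of $[-\pi,\pi]$ and $\mathbb R$. For $s\in\hat G$, let $\theta(s)$ be the characteristic function of $\sum\chi(X)$ when exactly one point is drawn from $\rho$ on each child.

Suppose first that $\rho=1$. If $|s|$ is large, then on some child the polynomial $s\cdot\chi$ has a nonconstant coefficient of size at least $c|s|$. The van der Corput estimate for polynomial phases [Stein and Wainger (2001), Proposition 2.1] bounds the integral of $e^{is\cdot\chi}$ over that child by $C|s|^{-1/k}$. Hence $|\theta|^{k_1}$ is integrable for some fixed $k_1$. So the sum over $k_1$ points from each child has a bounded density. By domination the last statement holds for general $\rho$, and Plancherel's theorem gives $\int|\theta|^{2k_1}\le C$.

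Let $\Omega_0$ be the event that each child contains at least $4k_1$ points, and put $\hat\pi(s)=E(e^{is\cdot U};\Omega_0)$. Then $|\hat\pi|\le|\theta|^{4k_1}$, so $\int|\hat\pi|^{1/2}\le C$. Moreover
$$\hat\pi(s)=\exp\Big\{\nu\int(e^{is\cdot\chi}-1)\rho\Big\}+O(e^{-c\nu}),\qquad \int(1-\cos s\cdot\chi)\rho\ge c\min(1,|s|^2).$$
It suffices to check the last inequality for $\rho=1$. It holds near zero by linear independence, and near infinity by the van der Corput estimate. In between it follows by compactness, because $s\cdot\chi\in2\pi\mathbb Z$ almost everywhere forces $s=0$ in $\hat G$.

In the Fourier inversion formula, the region $|s|>\nu^{-2/5}$ therefore contributes less than any power of $\nu$. On the remaining region expand the exponent to third order. At the mean of $U$ the cubic term integrates to zero. So, if the mean lies in $G$, the density there equals that of the normal law with the same covariance, up to a factor $1+O(\nu^{-1})$. This is uniform over all $\rho$ with given bounds.

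For a given point $x$, choose $t=\nu^{-1/2}x+O(|x|^2/\nu)$ so that $x$ is the mean under the intensity $\nu\rho e^{t\cdot\phi}$. Apply the preceding paragraph to this intensity and undo the change of measure:
$$\pi_a(x)=\frac{\exp\{-\nu^{1/2}t\cdot x+\nu\int(e^{t\cdot\phi}-1-t\cdot\phi)\rho\}}{(2\pi)^{a/2}\det(\int\phi\phi^{\mathsf T}e^{t\cdot\phi}\rho)^{1/2}}\,\big(1+O(\nu^{-1})\big).$$
The exponent is $-|x|^2/2+\frac16\nu^{-1/2}\int(x\cdot\phi)^3\rho+O(|x|^4/\nu)$. The determinant is $1+\nu^{-1/2}\int|\phi|^2(x\cdot\phi)\rho+O(|x|^2/\nu)$. This proves (14). □

Put $y=(x_1,\dots,x_{a-1})$. Let $z_a$ be $\Phi^{-1}$ of the conditional distribution function of $x_a$ given $y$, evaluated at $x_a$ and independently randomized at atoms. Then $z_a$ is standard normal and independent of $y$.

**LEMMA 4.2.** *There is a quadratic form $Q$ with bounded coefficients such that*
$$\|x_a-z_a\|_4\le C\nu^{-1/2},\qquad \big\|\nu^{1/2}E(x_a\mid y)-Q(y)+EQ(y)\big\|_4\le C\nu^{-1/2}.$$

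PROOF. All moments of $x$ are bounded, so we may assume that $\nu$ is large. Call $y$ *good* if $|y|\le\log\nu$ and the event $\Omega_0^c\cup\{|x_a|>\log\nu\}$ has conditional probability at most $\nu^{-100}$. By the inequalities of Bernstein and Markov, this event and the event that $y$ is not good have probabilities smaller than any power of $\nu$. By Hölder's inequality they are negligible in both claims.

For good $y$, Lemma 4.1 shows that the conditional law of $x_a$ is within $O(\nu^{-100})$, in total variation, of a measure on $|u|\le\log\nu$ with density
$$\varphi(u)\big\{1+\nu^{-1/2}(P_a(y,u)-P_{a-1}(y))+O(\nu^{-1}(1+|y|+|u|)^6)\big\}.\tag{15}$$
Here $P_0=0$. For $0\le u\le(20\log\nu)^{1/2}$ we have $1-\Phi(u)\ge\nu^{-11}$. So the conditional probabilities of $x_a>u$ and of $x_a\ge u$ both equal
$$(1-\Phi(u))\{1+O(\nu^{-1/2}(1+|y|+u)^3)\}.$$
The left tail is treated in the same way. As $\varphi/(1-\Phi)$ is bounded below on $[-1,\infty)$, we get $|x_a-z_a|\le C\nu^{-1/2}(1+|x|)^3$ when $|x_a|\le(20\log\nu)^{1/2}$. The complementary event has probability $O(\nu^{-9})$. This gives the first claim.

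Now integrate $u$ against (15). In the lattice case, replacing sums by integrals costs $O(\nu^{-1}(1+|y|)^3)$ by the midpoint rule. Hence $\nu^{1/2}E(x_a\mid y)$ is within $C\nu^{-1/2}$, in $L_4$, of $\int uP_a(y,u)\varphi(u)\,du$. Since $P_a$ is odd, this is a quadratic form in $y$ plus a constant. Subtracting expectations, and using $Ex_a=0$, gives the second claim. □

## 5. The coupling and the local likelihood ratios

PROOF OF PROPOSITION 2.2. Carry out the construction of Section 4 on every cube $I$ of level less than $L$, with $\nu_I=\nu|I|$ in place of $\nu$. This gives functions $\phi_{I,a}$ supported on $I$, orthonormal in $L_2(\nu\rho)$ for fixed $I$, and bounded by $C\nu_I^{-1/2}$. It also gives variables $x_{I,a}=N(\phi_{I,a})$ and $z_{I,a}$.

The functions with $a>q$, together with the first $q$ functions of the unit cube, form an orthonormal basis of $V_L$. Order it by level, then by cube, then by $a$. The span of the functions preceding $\phi_{I,a}$ is the direct sum of the span of $\phi_{I,1},\dots,\phi_{I,a-1}$ and a space of functions vanishing on $I$. So the law of $x_{I,a}$, given all earlier coordinates and randomizations, is the conditional law of Section 4. The $z_{I,a}$ belonging to the basis are therefore independent standard normal variables. Put $W(\phi_{I,a})=z_{I,a}$ on the basis, and complete $W$ by independent noise.

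Write the coefficients of $h$ as $\nu_I^{1/2}c_{I,a}$. Then $\Xi^2=\sum c_{I,a}^2$ is bounded by the right side of (9). By Lemma 4.2,
$$N(h)-W(h)=\sum c_{I,a}D_{I,a}+\sum c_{I,a}R_{I,a}+\sum c_{I,a}(Q_{I,a}-EQ_{I,a}).$$
Here the $D_{I,a}$ are martingale differences bounded in $L_4$. The remainder $R_{I,a}$ is a centered function of the points in $I$, with $\|R_{I,a}\|_4\le C\nu_I^{-1/2}$. Finally, $Q_{I,a}$ is a bounded quadratic form in $x_{I,1},\dots,x_{I,a-1}$.

By (6), the first sum has $L_4$-norm at most $C\Xi$. In the second, cubes of one level are independent. So level $l$ contributes at most $C2^{-(L-l)d/2}\Xi$, which is summable.

The third sum is a centered quadratic form in the orthonormal coordinates of $N$ on the cubes of level $L$. These coordinates form independent centered vectors in $\mathbb R^q$ with bounded eighth moments. Apply (6) once to the diagonal blocks and twice to the off-diagonal blocks, as in Whittle (1960). This bounds the $L_4$-norm by $C$ times the Hilbert–Schmidt norm of the form.

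Its kernel with respect to $\nu\rho$ is $\sum_IA_I$, where $|A_I|\le Cc_I\nu_I^{-1}1_{I\times I}$ and $c_I^2=\sum_ac_{I,a}^2$. Kernels of disjoint cubes are orthogonal. If $I'$ is one of the $2^{id}$ cubes lying $i$ levels below $I$, then $|\langle A_I,A_{I'}\rangle|\le C2^{-id}c_Ic_{I'}$. By the Cauchy–Schwarz inequality, the squared Hilbert–Schmidt norm is at most $C\sum_{i\ge0}2^{-id/2}\Xi^2$. □

PROOF OF PROPOSITION 2.3. Let $h=\Pi_J\log(f/f_0)$ on $I$, so that $|h|\le C\gamma$. Replace the Poisson intensity $nf$ by $nf_0e^h$, and the Gaussian drift by $f_0^{1/2}(1+h/2)$. By Lemma 2.1, the cost in $H^2$ is at most $C\nu(\omega_J^2+\gamma^4)$, which is covered by (10).

Rescale $I$, and use Proposition 2.2 with $\rho=f_0$ and $L=J-j_0$. The two likelihood ratios with respect to $f_0$ are $e^{N(h)}/Ee^{N(h)}$ and $e^{W(h)}/Ee^{W(h)}$. Take as kernels the two conditional laws of the coupling. Their Hellinger error is at most the $L_2$-distance between the square roots of these ratios. Both normalizing constants are at least one, so this distance is at most
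$$2\|e^{N(h)/2}-e^{W(h)/2}\|_2\le\|N(h)-W(h)\|_4\big(\|e^{N(h)/2}\|_4+\|e^{W(h)/2}\|_4\big).$$
The last factor is at most $2e^{C\nu\gamma^2}$. On the rescaled cube, $\|h-\Pi_lh\|_2\le C\omega_{j_0+l}$. Inserting this in (9) gives (10). □

## 6. A decision problem on many scales

This section proves Proposition 2.4. At each level the Poisson coefficients are slightly skewed. We construct a gain function that collects this advantage from all levels at once.

*The prior.* Let $b$ be a B-spline of degree $k+1$ with dyadic knots and short support. Place $2k+3$ equally spaced dyadic translates of $b$ disjointly in $(0,1)$, and combine them with coefficients $(-1)^{i+k+1}\binom{2k+2}{i}$. The result is orthogonal to all polynomials of degree at most $k+1$. By Dixon's identity, the integral of its cube is $(3k+3)!\,((k+1)!)^{-3}\int b^3>0$.

Let $\psi$ be its $d$-fold tensor power, normalized in $L_2$. Then $\psi\in C^k$, $\int\psi=0$ and $\int\psi^3>0$. Also, $\psi$ is a polynomial on each cube of some level $l_0$.

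Among the levels occurring in $S_n$ with $e_j>0$, keep one residue class modulo $l_0$, chosen so that its sum $S=\sum e_j^2$ is at least $S_n/l_0$. We may pass to a subsequence along which $S$ converges in $(0,\infty]$. We must show that the deficiency stays away from zero, and tends to 2 if $S\to\infty$.

Let $i$ index the cubes of the retained levels. Write $j$ for the level of $i$, put $K_j=2^{jd}$, and let $\psi_i$ be the $L_2$-normalized copy of $\psi$ on cube $i$. These functions are orthonormal, since a coarser one is a polynomial of coordinate degree at most $k+1$ on the support of a finer one. For independent fair signs $\sigma_i$ put
$$f^{1/2}=c_n+h,\qquad h=\tau\sum_i\sigma_iK_j^{-1}e_j\psi_i,\qquad c_n=(1-\|h\|_2^2)^{1/2}.$$
Then $\|h\|_\infty\le Cn^{-3/8}$, and $c_n=1-O(n^{-3/4})$ is not random. By (11), $h/\tau$ has modulus $C\omega$. By Lemma 2.1 its square does too. So $f\in\Sigma$ if the constant $\tau$ is small. Define
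$$a_i=2\tau n^{1/2}K_j^{-1}e_j,\qquad w_i=K_j^{-1/2}e_j,\qquad \kappa_i=n^{1/4}K_j^{-1}.$$
Since $K_j\ge n^{3/4}$,
$$\sum w_i^2=S,\qquad a_i^2\le C\kappa_i,\qquad \sum w_i\kappa_i=O(n^{-1/8}).\tag{16}$$

*The gain.* Let $Z$ be standard normal and $F(x)=\log\cosh(x-x_0)$. Choose $x_0$ so that $EF'''(Z)>0$. This is possible because $EF''(Z)$ is positive and tends to zero as $x_0\to\infty$. The convex conjugate $F^*$ is bounded on $[-1,1]$. An action is a family $z_i\in[-1,1]$, and its gain is
$$U=\sum_iw_i\{z_i\sigma_i-a_iF^*(z_i)-a_iEF(Z)\}.$$

*The Gaussian experiment.* The independent variables $Y_i=2n^{1/2}\int\psi_i\,dy\sim N(a_i\sigma_i,1)$ are sufficient. Given the data, the $\sigma_i$ are independent with means $b_i=\tanh(a_iY_i)$. For any randomized rule, Fenchel's inequality gives
$$U\le U':=\sum w_iz_i(\sigma_i-b_i)+\sum w_ia_i\{F(b_i/a_i)-EF(Z)\}.$$
Since $F$ is Lipschitz, $EF(b_i/a_i)=EF(Z)+O(a_i)$. By (16), uniformly over all rules,
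$$EU'=o(1),\qquad \operatorname{Var}U'\le CS.\tag{17}$$

*The Poisson experiment.* Put $\xi_i=n^{-1/2}\sum\psi_i(X)$ and use the rule $z_i=F'(\xi_i)$. Let $E_0$ and $N(\cdot)$ refer to the constant intensity $n$. On cube $i$ we have $v:=n\int(f-1)^2\le C\kappa_i$. Given the signs, the likelihood ratio $\Lambda$ of the data on this cube satisfies
$$E_0(\Lambda-1)^2=e^v-1,\qquad E_0\{\Lambda-1-N(f-1)\}^2=e^v-1-v,$$
where $f-1$ is restricted to the cube. The prior mean of $\sigma_i(f-1)$ is $c_na_in^{-1/2}\psi_i$. It follows that
$$E\sigma_iz_i=a_iE_0\{\xi_iF'(\xi_i)\}+O(\kappa_i),\qquad a_iEF^*(z_i)=a_iE_0F^*(z_i)+O(\kappa_i).$$
Since $xF'(x)-F^*(F'(x))=F(x)$, (16) gives
$$EU=\sum w_ia_i\{E_0F(\xi_i)-EF(Z)\}+o(1).$$

Let $\xi^t$ be $\xi_i$ computed at intensity $tn$, plus an independent $N(0,1-t)$ variable. For smooth $G$ with bounded derivatives, Taylor's formula gives
$$\frac{d}{dt}EG(\xi^t)=\tfrac16(K_j/n)^{1/2}\Big(\int\psi^3\Big)EG'''(\xi^t)+O(K_j/n).$$
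Apply this first to $G=F'''$ and then to $G=F$. Since $K_j/n\to0$, we obtain $E_0F(\xi_i)-EF(Z)\asymp(K_j/n)^{1/2}$. Now $\sum w_ia_i(K_j/n)^{1/2}=2\tau S$, so
$$cS\le EU\le CS.\tag{18}$$

For the variance, let $K\ge n^{3/4}$ be the number of cubes of the coarsest retained level. Their contributions to $U$ are independent. Let $V$ be the sum of $w_iz_i\sigma_i$ within one of them, and let $\Lambda$ be its likelihood ratio. Under $E_0$ the signs are independent of the data, so Khinchine's inequality gives
$$EV^2\le(E_0\Lambda^2)^{1/2}(E_0V^4)^{1/2}\le C\sum w_i^2,$$
the sum being over that cube. The terms $w_ia_iF^*(z_i)$ add up to $O(n^{1/2}K^{-3/2})$ in each cube. Their total variance is $O(nK^{-2})=o(1)$. Hence $\operatorname{Var}U\le CS$.

*Conclusion.* If $S\to\infty$, the event $U>cS/2$ has probability tending to one under the Poisson rule. By (17), its probability tends to zero uniformly over Gaussian rules. So the deficiency tends to 2.

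If $S$ has a finite positive limit, truncate $U$ at $\pm T$. By (17), every Gaussian rule has expected truncated gain at most $C/T+o(1)$. By (18) and the variance bound, the Poisson rule has at least $c-C/T$. For large fixed $T$ this is a fixed gap in a bounded decision problem, so the deficiency stays away from zero. □

## 7. Oracles and exact simulation

PROOF OF PROPOSITION 3.1. *Answering one request.* A *block* on a cube of level $j\le J$ is a source of size $2^{jd}$ restricted to that cube. After rescaling, it has size one and a signal which we call $v$. Let $\mathcal K(x,\cdot)=\sum p_i(x)p_i$, so that $\Pi_0v(x)=\int\mathcal K(x,\cdot)v$.

In the Gaussian case, integrate $\mathcal K(x,\cdot)$ against the block, and add noise to reach a variance $\tau^2$ not depending on $x$. With probability $1/2$ return the sign of the result, and otherwise return a fair sign. The mean is $\Psi(\Pi_0v(x))$, where $\Psi(t)=\Phi(t/\tau)-1/2$.

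In the Poisson case, let the block have $n_0$ points. Let $s_i$ be the $i$th elementary symmetric polynomial in the numbers $\mathcal K(x,X)-1$. Put
$$T=2^{-n_0}\sum_{i=0}^{kB}(-1)^is_i .$$
Then $|T|\le C_B$ for a constant $C_B\ge1$. With $\bar v=\int v$ and $D=\Pi_0v(x)-\bar v$, the Poisson generating functional gives $E(2^{-n_0}s_i)=e^{-\bar v/2}(D/2)^i/i!$. By Lemma 2.1, $D=O(\omega_j^{1/k})$. Hence $ET=\exp(-\Pi_0v(x)/2)+O(\omega_j^B)$. Return a sign of conditional mean $T/(2C_B)$, and take $\Psi(t)=e^{-t/2}/(2C_B)$.

In both cases the mean of the answer lies in $[-1/2,1/2]$. It differs from the oracle's mean by $O(\omega_J^B)$ for a block of level $J$, and by $O(2^{lk}\omega_J)$ for a block of level $J-l$.

*Sharing the blocks.* Give level $J-l$ an independent part of the source, of size $b2^{-ld/4}/10$. These sizes add up to less than $b$. Each cube of that level then has a stock of $b_l=\lfloor s2^{3ld/4}/10\rfloor$ independent blocks. Answer a request $x$ with an unused block from the smallest cube containing $x$ that still has one. If there is none, return a fair sign.

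Run the algorithm with the oracle, and count requests as this rule would allocate them. Let $R_l$ be the number that reach a given cube of level $J-l$. Then $R_0=Q_I$, and $R_{l+1}$ is a sum of $2^d$ terms $(R_l-b_l)_+$. So $R_l$ is 1-Lipschitz in each of $2^{ld}$ independent variables $Q_I$. Applying (6) to its Doob martingale gives $\|R_l-ER_l\|_p\le C_p'(s2^{ld})^{1/2}$. If $ER_l\le b_l/2$, it follows that
$$E(R_l-b_l)_+\le\frac{E|R_l-ER_l|^p}{(b_l/2)^{p-1}}\le C(s2^{ld})^{1-p/4}.\tag{19}$$
Take $p=4(B+2k+2)$. For large $s$, (19) gives $ER_{l+1}\le1\le b_{l+1}/2$. Since $ER_0\le b_0/2$ by (12), induction gives (19) for all $l$.

Consider the Kullback–Leibler divergence of the oracle-driven run with respect to the source-driven run. By the chain rule, it is at most $C$ times the expected sum, under the oracle, of the squared differences between the means of the answers. This is at most
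$$Cb\,\omega_J^{2B}+C\sum_{l\ge0}K2^{-ld}(s2^{ld})^{-B-2k-1}4^{(l+1)k}\omega_J^2 .$$
Pinsker's inequality gives (13). A run that does not terminate is assigned an arbitrary output. □

We next describe what can be done exactly with an oracle. The *cost* of a procedure is the number of input signs it uses. A cost is *tame* if each of its moments is bounded uniformly in the unknown parameters. Suppose a procedure makes $\tau$ calls to a subroutine of tame cost. The total cost then has $L_p$-norm at most $C_p\sum_iP(\tau\ge i)^{1/p}$. So tameness is preserved under composition. Bounds on mean costs multiply.

We use the following result [Nacu and Peres (2005), Theorem 2 and Proposition 21].

> If $F$ is real analytic on a compact interval in $(-1,1)$ and takes values in $(-1,1)$, then signs of unknown mean $t$ in that interval can be turned into a sign of mean exactly $F(t)$. The cost has exponential tails, uniformly in $t$.

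Since $\Psi$ has an analytic inverse, an oracle for $v$ supplies signs of mean $F(v(x))$ at tame cost. This holds for any fixed analytic $F$ with $|F|<1$ on a compact interval in $(0,\infty)$ containing the range of $v$.

For a power series $\lambda(\theta)=\sum_{\beta\ne0}b_\beta\theta^\beta$ in $\theta\in[-1,1]^q$, put $\|\lambda\|=\sum2^{|\beta|}|b_\beta|$. This norm is submultiplicative.

**LEMMA 7.1.** *Suppose that signs of means $\theta_1,\dots,\theta_q$ are available.*

(a) *For $D\ge\|\lambda\|$, an event of probability $e^{\lambda(\theta)-D}$ can be generated at a cost $\tau$ with $E\tau\le\|\lambda\|$ and $E2^\tau\le e^{2\|\lambda\|}$.*

(b) *Let the coefficients of $\lambda$ be functions on a finite measure space with measure $\varrho\ne0$, and let $\int e^{\|\lambda\|}d\varrho<\infty$. A point with law proportional to $e^{\lambda(\theta)}\varrho$ can be generated at mean cost at most $\int\|\lambda\|e^{\|\lambda\|}d\varrho\big/\int e^{\lambda(\theta)}d\varrho$.*

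PROOF. (a) A product of $|\beta|$ signs gives a sign of mean $\operatorname{sgn}(b_\beta)\theta^\beta$. For each $\beta$ draw a Poisson$(2|b_\beta|)$ number of these. All are positive with probability $\exp(\lambda(\theta)-\sum|b_\beta|)$. An independent coin supplies the remaining known factor. The cost bounds follow from the Poisson mean and generating function.

(b) Propose from the law proportional to $e^{\|\lambda\|}\varrho$, accept with probability $e^{\lambda(\theta)-\|\lambda\|}$, and repeat until acceptance. Wald's identity gives the cost. □

**LEMMA 7.2.** *On a rescaled cube, let an oracle for $v$ be given, with $c\le v\le C$. Let $g=v$ or $g=v^{1/2}$. A variable with law $N(2\mu^{1/2}\int p_ig,\,1)$ can be generated at a cost whose $L_p$-norm is at most $C_p(1+\mu)$ for each $p$.*

PROOF. Draw $x$ uniformly, and multiply a sign of mean $c'g(x)$ by one of mean $c''p_i(x)$. This is a sign of mean $\theta=c\int p_ig$. Lemma 7.1(b), with $\varrho=N(0,1)$ and $\lambda=\theta y$ at the point $y$, gives an $N(\theta,1)$ variable at tame cost. Add $\lceil4\mu/c^2\rceil$ of these, rescale, and add noise. □

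## 8. A small fraction of additional observations

This section proves Proposition 3.2, in both directions at once. The main part of the data is converted by the central limit theorem. The remaining error is then removed exactly, at a small mean cost.

*Reduction to one cube.* Split the given data into a main part of size $n$ and two parts of size $b=\eta n/2$. Let $\mu_0$ and $l_0$ be large constants, to be chosen in this order. Choose $J$ so that $\mu=n2^{-Jd}\in[\mu_0,2^d\mu_0)$, and put $J'=J-l_0$.

One small part will replace an oracle for $v$. Here $v=\Pi_{J'}f$ for Poisson data and $v=\Pi_{J'}f^{1/2}$ for Gaussian data. Put $g=\Pi_Jv^{1/2}$ in the first case and $g=v$ in the second. Then $\|g-f^{1/2}\|_\infty\le C\omega_{J'}$. By (5), we may replace $f^{1/2}$ by $g$ in the main part and in the target, at the admissible cost $Cn^{1/2}\omega(n^{-1/d})$.

From the other small part form a histogram estimate $a$ of $f^{1/2}$, at a fixed fine level and with values in a fixed finite subset of $[c,C]$. By equicontinuity we can arrange that $\|a-f^{1/2}\|_\infty\le(2^d\mu_0)^{-1/2}/8$, except with probability $O(e^{-cn})$. Condition on such an $a$. On a rescaled cube of level $J$, $a$ is constant and
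$$g=a+\frac{\theta(\cdot)}{2\mu^{1/2}},\qquad \theta(\cdot)=\sum\theta_ip_i,\qquad |\theta_i|\le\tfrac12 .$$
Lemma 7.2 gives $N(\theta_i,1)$ variables. Their signs have mean $2\Phi(\theta_i)-1$, and the Nacu–Peres theorem turns these into signs of mean $\theta_i$. Each such sign takes at most $C\mu$ requests on average, with $C$ independent of $\mu_0$ and $l_0$.

Put $\nu=\mu a^2$. The Gaussian and Poisson log-likelihood ratios with respect to $\theta=0$ are
$$\lambda^G=\sum\theta_iZ_i-\frac{|\theta|^2}2,\qquad
\lambda^P=2\sum_X\log\Big(1+\frac{\theta(X)}{2\nu^{1/2}}\Big)-\nu^{1/2}\int\theta-\frac{|\theta|^2}4 .$$
The vector $Z$ is sufficient in the Gaussian experiment.

Under $\theta=0$, let $\xi$ be the vector of linear coefficients of $\lambda^P$. As $\nu\to\infty$, it is asymptotically standard normal. The quadratic part of $\lambda^P$ tends in probability to $-|\theta|^2/2$. The higher terms have norm at most $Cn_0\nu^{-3/2}$, where $n_0$ is the number of points. So the two null laws have a coupling $\mathbb Q$ under which
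$$D:=\|\lambda^P-\lambda^G\|+\nu^{-1}\to0\quad\text{in probability as }\nu\to\infty .$$
Also $\|\lambda^P\|\le C(1+|\xi|+n_0/\nu)$. Thus every exponential moment of $\|\lambda^P\|$, $\|\lambda^G\|$ and $D$ is bounded uniformly in large $\nu$.

*Exact conversion.* Write $\lambda$ for the log-likelihood ratio of the given experiment and $\lambda'$ for that of the target.

1. Complete the main data on the cube to a pair, using the conditional law under $\mathbb Q$. The pair has law $e^{\lambda(\theta)}\mathbb Q$.
2. Keep it with probability $e^{\lambda'(\theta)-\lambda(\theta)-D}$, using Lemma 7.1(a).
3. If it is rejected, draw a new pair from the law proportional to $e^{\lambda'(\theta)}\varrho$, where $\varrho=(1-e^{-D})\mathbb Q$, using Lemma 7.1(b).

The kept pairs contribute the measure $e^{-D}e^{\lambda'(\theta)}\mathbb Q$, and step 3 is reached with probability $\int e^{\lambda'(\theta)}d\varrho$. So the final pair has law exactly $e^{\lambda'(\theta)}\mathbb Q$, and its target component has the required law. The mean number of signs used is at most
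$$E_{\mathbb Q}\big(De^{\|\lambda\|}\big)+E_{\mathbb Q}\big(D\|\lambda'\|e^{\|\lambda'\|}\big).$$
This tends to zero as $\nu\to\infty$, by uniform integrability. We can therefore fix $\mu_0$ so that each cube makes at most $\eta\mu/80$ requests on average. As $D\ge1/\nu$, the acceptance probability in step 3 is at least $c/\nu$. With $\mu_0$ fixed, the number of requests is therefore tame.

*Removing the oracle.* Group the routines by cubes of level $J'$. Then $s=b2^{-J'd}=\eta\mu2^{l_0d}/2$. By (6), condition (12) holds with constants independent of $l_0$. Fix $l_0$ large and apply Proposition 3.1 with $B=1$. The squared error is $O(n\omega_{J'}^2)$, as required. □

## 9. Large ratios of sample sizes

Now $\omega(t)=Mt^\alpha$. Put $\beta=\alpha/d$ and $R=m/n$, so that
$$r_1^2\asymp n^{1-2\beta}R^{-4\beta},\qquad r_2^2\asymp n(m\log R)^{-2\beta}.$$
Coarse levels will be handled by the oracle. For fine levels we need one scalar construction in each direction. Both are exact when the parameter $\vartheta$ vanishes.

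**LEMMA 9.1.** *Let $0\le v\le C$, $|\psi|\le1$, $0<a\le C$ and $\vartheta=a\int\psi v\in[-1,1]$, where only $v$ is unknown. From a Poisson process with intensity $Sav$ on the unit cube, one can generate a variable whose law is within $H^2\le C_B\vartheta^2S^{-B}$ of $N(\vartheta,1)$, for every $B$.*

PROOF. For bounded $S$, return a standard normal variable $Z$. Otherwise let $T=(\log S)^{2/3}$, and split off $\lfloor S/(2T)\rfloor$ processes with intensity $2aTv$.

Use each process for one trial. Draw $Y$ from the law of $Z$ given $|Z|\le T$. Mark each point $X$ with probability $(T-Y\psi(X))/(2T)$, and accept if no point is marked. Given $Y$, this has probability $\exp(\vartheta Y-aT\int v)\ge e^{-CT}$. So an accepted $Y$ has the law $N(\vartheta,1)$ conditioned on $[-T,T]$.

Return the first accepted value. If there is none, which has probability $\pi\le C_BS^{-B}$, return a fresh proposal. Finally, with probability $t_0=P(|Z|>T)$, replace the result by a draw of $Z$ given $|Z|>T$.

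Let $\Lambda=e^{\vartheta y-\vartheta^2/2}$ and $t_\vartheta=P(|Z+\vartheta|>T)$. Relative to $\varphi$, the output density is $1$ on $|y|>T$. On $|y|\le T$ it is
$$\pi+(1-\pi)\Lambda\,\frac{1-t_0}{1-t_\vartheta}.$$
We have $|\Lambda-1|\le C|\vartheta|e^{2|y|}$ and $|t_\vartheta-t_0|\le C|\vartheta|e^{-T^2/4}$. So the $\chi^2$-distance from $N(\vartheta,1)$ is at most $C\vartheta^2(\pi^2+e^{-T^2/4})$. □

**LEMMA 9.2.** *Let $\kappa>0$ be small and $|\vartheta|\le1/2$. From $Y\sim N(\vartheta,\sigma^2)$ with $\sigma^2\le\log(1/\kappa)$, one can generate an integer whose law is within $H^2\le C\kappa(\vartheta^4+\kappa\vartheta^2)$ of Poisson$(\kappa(1+\vartheta))$.*

PROOF. Define $t$ by $\Phi(t)=e^{-\kappa}$, and put $\sigma_0=\varphi(t)e^\kappa/\kappa$. Mills' inequality and $t^2\sim2\log(1/\kappa)$ give $\sigma_0\ge t\ge\sigma$. Add noise to raise the variance of $Y$ to $\sigma_0^2$. Return 0 if $Y\le t\sigma_0$. Otherwise return a Poisson$(\kappa)$ variable conditioned to be positive.

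The probability of 0 is $\Phi(t-\vartheta/\sigma_0)$. It agrees with $e^{-\kappa(1+\vartheta)}$ in value and derivative at $\vartheta=0$, and both second derivatives are $O(\kappa)$. The complementary probabilities are of order $\kappa$. So the indicator of a positive value contributes $O(\kappa\vartheta^4)$ to $H^2$.

The positive Poisson laws form an exponential family with natural parameter $\log(\kappa(1+\vartheta))$ and variance $O(\kappa)$. The two conditional laws are therefore within $H^2\le C\kappa\vartheta^2$, and they enter with weight $O(\kappa)$. □

PROOF OF PROPOSITION 3.3. Throughout, $B$ is a sufficiently large constant, and $C_0$ is chosen last.

*From Poisson to Gaussian, step 1: taking the square root.* Choose $J_1$ with $2^{J_1d}\asymp mn^{-1/2}$, and put
$$v=\Pi_{J_1}f,\qquad g=\tfrac12\big(v^{1/2}+fv^{-1/2}\big).$$
Then
$$0\le g-f^{1/2}=\frac{(f^{1/2}-v^{1/2})^2}{2v^{1/2}}\le C(m^2/n)^{-\beta}.\tag{20}$$
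Using an oracle for $v$, thin a part of the data of size $\tau m$ with retention probability $cv^{-1/2}$. Thin an artificial process of constant intensity $\tau m$ with retention probability $cv^{1/2}$. The union is Poisson with intensity $2c\tau mg$.

The numbers of requests are compound Poisson with tame summands. So (12) holds with $b=m/2$ if $\tau$ is a small constant. Here $s\asymp n^{1/2}$ and $2^{J_1d}\ge cn^{1/2}$. Since $m\le n^A$, the error (13) is $O(r_1^2)$. We may thus work with a Poisson source of size $cm$ and signal $g$. Split it in half.

*Step 2: coarse coefficients.* Choose $J_0$ with $2^{J_0d}\asymp n$. By Lemma 7.2, an oracle for $\Pi_{J_0}g$ gives exactly the $V_{J_0}$-component of white noise of size $n$ with drift $g$. The cost per cube is tame. Replace the oracle by the first half of the source. Now $s\asymp R$, so Proposition 3.1 applies for large $C_0$. The squared error is
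$$O\big(n^{1-2\beta}R^{-B}+mn^{-2\beta B}\big)=O(r_1^2).$$

*Step 3: fine coefficients.* Choose $J_2$ with $2^{J_2d}\asymp m^2/n$. The orthogonal complement of $V_j$ in $V_{j+1}$ has an orthonormal basis made of rescaled copies of finitely many functions, with one copy of each per cube. For $J_0\le j<J_2$, give each of these functions its own part of the second half, of size $cm2^{-(J_2-j)d/4}$. The sizes are summable.

On each cube apply Lemma 9.1, with $v$ the rescaled $g$, and with $\vartheta$ equal to $2n^{1/2}$ times the coefficient of $g$. The parameters are
$$a\asymp(n2^{-jd})^{1/2},\qquad S\asymp2^{(J_2-j)d/4},\qquad|\vartheta|\le Ca\omega_j .$$
The outputs are independent. Their total squared Hellinger error is at most
$$Cn\sum_{j<J_2}\omega_j^22^{-(J_2-j)dB/4}\le Cn\omega_{J_2}^2\le Cr_1^2 .$$
Fill all finer levels with pure noise. The drift obtained is $\Pi_{J_2}g$. By (20) and Lemma 2.1, it is uniformly within $C(m^2/n)^{-\beta}$ of $f^{1/2}$. Now (5) gives the first bound.

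*From Gaussian to Poisson.* Write $g=f^{1/2}$ and split the data into three equal parts. From the first, form a clipped histogram $\hat g$ on about $m^{1/2}$ dyadic cubes. For some $\gamma_0\in(0,1/8]$ we have $\|\hat g-g\|_\infty\le Cm^{-\gamma_0}$, except with probability smaller than any power of $m$. Condition on such a $\hat g$.

Fix $0<\gamma<1/2$ with $\gamma\beta<\gamma_0$. For a small constant $\tau$, choose levels $J_0\le J_1$ with
$$K_0=2^{J_0d}\asymp mR^{-\gamma},\qquad K_1=2^{J_1d}\asymp\tau m\log R .$$
Put $v=\Pi_{J_0}g$ and $u=g-v$. Then $\|u\|_\infty\le\zeta:=Cm^{-\beta}R^{\gamma\beta}$, and
$$f=(v^2-\varepsilon/4)+(\varepsilon/4+2\hat g\,\Pi_{J_1}u)+O\big(\zeta^2+\zeta m^{-\gamma_0}+K_1^{-\beta}\big).\tag{21}$$
Since $R\le m$, the remainder is $O((m\log R)^{-\beta})$. By (5), it suffices to generate independent Poisson processes of size $n$ for the first two terms, and to superpose them.

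For the first term, thin a homogeneous process, using an oracle for $v$. As $K_0\ge cn$, the cost per cube of level $J_0$ is tame. Replace the oracle by the second part of the data. Here $s\asymp R^\gamma$, and (13) is
$$O\big(nR\,\zeta^2R^{-\gamma B}+mn^{-2\beta B}\big)=O(r_2^2).$$

For the second term, replace the $V_{J_0}$-component of the third part by fresh noise. This gives white noise with drift $u$. On a rescaled cube of level $J_1$, $\hat g$ is constant and $\Pi_{J_1}u=\sum u_ip_i$. With $D=2\max\|p_i\|_\infty$ and $\vartheta_i=8qD\hat gu_i/\varepsilon$,
$$\frac\varepsilon4+2\hat g\sum_iu_ip_i=\frac{\varepsilon}{8q}\sum_i\sum_\pm(1\pm\vartheta_i)(1\pm p_i/D).$$
Each summand calls for a Poisson$(\kappa(1\pm\vartheta_i))$ number of points from a known density, with a known $\kappa\asymp n/K_1$. Splitting once more gives each summand an independent normal observation of $\pm\vartheta_i$, with variance at most $CK_1/m$.

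Choose $\tau$ so that this variance is at most $\frac12\log R$. Then choose $C_0$ so that $\kappa\le R^{-1/2}$. Lemma 9.2 applies. The total squared Hellinger error is at most $Cn(\zeta^4+R^{-1/2}\zeta^2)=O(r_2^2)$. □

## 10. A decision problem on one scale

PROOF OF PROPOSITION 3.4. As in Brown and Zhang (1998), the task is to guess the signs of small bumps. Let $K\ge m$ be the $d$th power of an odd integer, and divide $[0,1]^d$ into $K$ equal cubes. Let $\psi$ be smooth, supported inside the unit cube and odd about its center, with $\max|\psi|=1$. Let $\psi_I$ be its copy on $I$, of the same height. For independent fair signs $\sigma_I$ put
$$f=1+t\sum_I\sigma_I\psi_I,\qquad t=c\min\{\omega(K^{-1/d}),\,n^{-1/2}\}.$$
For small $c$, these densities lie in $\Sigma$.

For an odd $L$, the statistician names $L$ cubes and guesses their signs, winning if most guesses are right. Call the probability of winning minus $1/2$ the *advantage*. The deficiency is at least the difference of the optimal advantages.

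Suppose that the guesses are right independently, with probabilities $(1+b_i)/2$. The derivative of the advantage in $b_i$ is half the probability that the other guesses tie. That probability is $O(L^{-1/2})$ when $\sum|b_i|\le L/2$. It has exact order $L^{-1/2}$ when all $b_i$ are equal and lie in $[0,L^{-1/2}]$. Therefore:

- the advantage is always at most $CL^{-1/2}\sum|b_i|$;
- it is at least $cL^{1/2}b$ if all $b_i\ge b$, where $0\le b\le L^{-1/2}$.

In both experiments the signs are independent given the data, so these bounds also apply to posterior means. In white noise of size $b$, the data on $I$ reduce to $Y_I\sim N(a\sigma_I,1)$, with $a\asymp t(b/K)^{1/2}$.

*The first bound.* Take $L=K$. In $\mathbb G_n$, guessing the signs of the $Y_I$ gives advantage at least $ctn^{1/2}$. In $\mathbb P_m$, the expected absolute posterior mean of $\sigma_I$ is half the $L_1$-distance between the two laws on $I$. This is at most $Ctm/K$. So every rule has advantage at most $CtmK^{-1/2}$. Take the least admissible $K\ge C_1m^2/n$, with $C_1$ large. The difference of advantages is at least $ctn^{1/2}\asymp\min(1,r_1)$.

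*The second bound.* In $\mathbb P_n$, consider the cubes that contain exactly one point, located where $|\psi_I|\ge1/2$. Their number is binomial with mean of order $n$. So, for a suitable odd $L\asymp n$, there are at least $L$ of them with probability at least $1/2$. On each of them the posterior mean has absolute value at least $t/2$. Using these cubes, and guessing at random when there are too few, gives advantage at least $ctn^{1/2}$.

In $\mathbb G_m$, the posterior mean has absolute value at most $a|Y_I|$. The $L$ largest of the $|Y_I|$ have expected sum at most $CL\{\log(eK/L)\}^{1/2}$. So every rule has advantage at most
$$Ctn^{1/2}\{(m/K)\log(eK/L)\}^{1/2}.$$
Take the least admissible $K\ge C_1m\log(em/n)$. The expression in braces is $O(C_1^{-1}\log C_1)$. For large $C_1$, the difference of advantages is at least $ctn^{1/2}\asymp\min(1,r_2)$. □
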